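# Identification of Supply and Demand Systems from the Autopsy Data of Thick Markets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A clock auction with unit demands is a k-out-of-n system, and its closing price and allocation are its "autopsy" data. This paper studies the same data in a market for $d$ divisible goods with a unique regular equilibrium. Agents have smooth random net supply functions with heterogeneity of any dimension, and their quantities have positive densities on known supports. They are independent given an unobserved aggregate state that takes a known finite number $S$ of values. No instrument is available. Suppose that the quantities of any $8S(d+1)$ agents can vary freely and that two explicit nondegeneracy conditions hold. Then the data identify the distribution of every agent's net supply at each price, its mean Jacobian given the quantity, and the probabilities of the states. For one good, no aggregate state and positive mean slopes, the nondegeneracy conditions can be dropped: it is enough that any six quantities vary freely and that three agents face a sign or capacity constraint. When these agents all have unit capacities and satisfy uniform regularity bounds, an extremum sieve estimator attains the minimax rate.

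**Keywords:** k-out-of-n systems, autopsy data, simultaneous equations, unobserved heterogeneity, sieve estimation

## 1 Introduction

Komarova (2017) treats an ascending clock auction as a k-out-of-n system. The price plays the role of time, a bidder fails by dropping out, and the system stops when the market clears. Under her conditions, the stopping time and the set of failed components identify the distributions of independent, heterogeneous lifetimes. In economic terms, equilibrium outcomes reveal individual demands without an instrument for the price.

It is natural to ask whether this is a peculiarity of unit demands for a single good. Since Working (1927), equilibrium prices and quantities have been regarded as insufficient to separate supply from demand. This paper shows that the autopsy phenomenon persists with many divisible goods, nonlinear and nonseparable random supply functions, and a finite-valued common shock.

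The reason is that the equilibrium price depends on all agents, but the bias it creates has a simple form. With $d$ goods, the density of the data is the product of the agents' structural densities times an expected Jacobian determinant. Each term of that determinant involves at most $d$ agents. In a market with sufficiently many agents, the two factors can be told apart by comparing allocations that differ by bilateral trades.

There are four results. Each assumes a smooth model with a unique regular equilibrium, and a market thick enough that a stated number of quantities can vary freely.

1. With independent agents, all but $2d$ of the structural densities at a given price are identified up to one common exponential tilt, provided the data density is positive (Theorem 2.2). Neither the number $2d$ nor the tilt can be removed in general.
2. Under a rank condition, all structural densities and conditional mean Jacobians are identified. This remains true when agents share an unobserved state with a known finite number of distinguishable values (Theorem 2.3, the main result).
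3. With one good, independent agents and positive mean slopes, identification can fail only if all but two agents have the whole real line as support and a mean slope that does not depend on quantity (Theorem 2.4).
4. With one good, independent agents, unit capacities and uniform regularity bounds, the inverse problem is Lipschitz. Densities of smoothness $\beta$ are estimable from $N$ markets at the minimax rate $N^{-\beta/(2\beta+2)}$ (Theorem 3.2).

Section 2 gives the model and the identification theorems. Section 3 concerns estimation. Section 4 verifies the conditions in a random coefficient model and gives counterexamples. The Appendix contains the proofs.

### Related literature

Identification from autopsy data originates with Meilijson (1981), and Bueno (1988) considers multistate systems. Athey and Haile (2002) and Komarova (2013) treat auctions. Komarova (2017) proves the consistency of a sieve estimator in k-out-of-n systems, and Cherapanamjeri et al. (2022) give finite-sample bounds for single-object auctions. For two-state components, identification rests on solving an integral equation forward from the lowest price. That approach has no evident counterpart when the price is a vector.

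The closest work on markets concerns granular instrumental variables (Gabaix and Koijen, 2024; Hahn et al., 2026). Qian (2026) identifies heterogeneous constant slopes from three or more units with uncorrelated shocks. These models are linear with additive shocks. They need fewer agents and less than independence, so they are not special cases of the model below. Moon and Newey (2026) study linear and random coefficient demands in panels, with a bias that vanishes as the market grows. Here the number of agents is fixed and identification is exact. The results on simultaneous equations in Matzkin (2008), Berry and Haile (2018) and Masten (2018) use exogenous shifters.

Several tools are borrowed. Proposition 2.1 is a Kac–Rice formula (see Azaïs and Wschebor, 2009). The link between quantile derivatives and mean slopes is due to Hoderlein and Mammen (2007), and quantile demands are used by Hausman and Newey (2016). The degree count in Theorem 2.2 is a familiar device for Boolean functions (compare Smolensky, 1987). Latent states are eliminated in the manner of Prony's method. Results for mixtures of product measures, such as Allman, Matias and Rhodes (2009), do not apply directly, because equilibrium quantities are dependent within each state. The estimator follows Yatracos (1985).

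## 2 Identifiability

Prices range over an open convex set $\mathcal P\subset\mathbb R^d$. Agent $j=1,\dots,n$ has a random, continuously differentiable net supply function $W_j:\mathcal P\to E_j$, where $E_j\subset\mathbb R^d$ is a known open convex set. Demand is negative supply. The Jacobians $DW_j$ lie in a known space $\mathbb M$. This is either the space of all $d\times d$ matrices or, as for profit-maximizing firms, the space of symmetric ones. The market clears when $W=\sum_jW_j$ equals a known vector $r$.

An unobserved state takes the value $s\in\{1,\dots,S\}$ with probability $\pi_s>0$. A *model* is a specification that satisfies the following conditions.

**(C1)** Given the state, $W_1,\dots,W_n$ are independent.

**(C2)** Almost surely, $W$ is one-to-one, $\det DW>0$ on $\mathcal P$, and $W$ takes the value $r$.

**(C3)** Given the state $s$, the vector $W_j(p)$ has a positive density $f_{js}(p,\cdot)$ on $E_j$, and $E\|DW_j(p)\|^d$ is locally bounded in $p$. The conditional mean of each minor of $DW_j(p)$, given $W_j(p)=q$ and $s$, is continuous in $(p,q)$. The functions $f_{js}$ and
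$$v_{js}(p,q)=E[DW_j(p)\mid W_j(p)=q,\ s]$$
are continuously differentiable.

The data are the equilibrium price $Z=W^{-1}(r)$ and the allocation $Y=(W_1(Z),\dots,W_n(Z))$. The allocation lies in
$$\Omega=\Big\{q\in\prod_jE_j:\ \sum_jq_j=r\Big\},$$
which carries Lebesgue measure in any $n-1$ of the $q_j$. The subscript $s$ is omitted when $S=1$. A tilde marks a competing model with the same $\mathcal P$, $E_j$, $\mathbb M$ and $r$.

Say that a function of $(q_1,\dots,q_n)$ has *order at most $m$* if it is a finite sum of functions, each depending on at most $m$ of the $q_j$. Order at most $-1$ means that the function is zero.

**Proposition 2.1.** *The pair $(Z,Y)$ has the continuous density*
$$g(p,q)=\sum_s\pi_sH_s(p,q)\prod_jf_{js}(p,q_j),\qquad H_s=\det\Big(\sum_jv_{js}(p,q_j)\Big)+R_s,\tag{2.1}$$
*where $R_s(p,\cdot)$ has order at most $d-1$. If $v^l_{js}$ denotes column $l$ of $v_{js}$, then*
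$$\partial_{p_l}f_{js}+\operatorname{div}_q(f_{js}v^l_{js})=0.\tag{2.2}$$
*For $d=S=1$, the CDF $F_j(p,\cdot)$ of $W_j(p)$ satisfies $\partial_pF_j=-f_jv_j$.*

For $d=S=1$, formula (2.1) reads $g=\prod_jf_j\sum_jv_j$. This is the continuous-state counterpart of system (IDE) in Komarova (2017). If lifetime $X_j$ has CDF $F_j^*$, the derivative of that system is obtained by putting $W_j(t)=1\{X_j\le t\}$, $r=n-k+1$ and $v_j(t,q)=q\,(\log F_j^*)'(t)$.

Call the market *$m$-thick* if $n>m$ and any quantities $q_j\in E_j$ of any $m$ agents can be completed to a point of $\Omega$. This holds in each of the following cases:

- All $E_j=\mathbb R^d$ and $n>m$.
- All $E_j=(0,1)^d$ and $r\in[m,n-m]^d$.
- There is one good, with more than $m$ buyers, $E_j=(-\infty,0)$, and more than $m$ sellers, $E_j=(0,\infty)$.

The first theorem limits what can go wrong when no rank condition is imposed.

**Theorem 2.2.** *Let the market be $(4d+2)$-thick. Suppose that two models with $S=1$ satisfy $\tilde g(p,\cdot)=g(p,\cdot)>0$ at a price $p$. Then there are $\theta\in\mathbb R^d$ and constants $c_j$ such that, for at least $n-2d$ agents,*
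$$\tilde f_j(p,q)=c_je^{\theta\cdot q}f_j(p,q),\qquad q\in E_j.$$

Exact identification uses two conditions at a price $p$. They are imposed on the true model only.

**(R1)** For each $j$ and $s$, write $f=f_{js}(p,\cdot)$ and $v=v_{js}(p,\cdot)$. The functions $f$, $q_af$ and $v_{ab}f$, together with their first partial derivatives in $q$, are linearly independent on $E_j$. Here $1\le a,b\le d$ index goods, with $a\le b$ in the symmetric case.

**(R2)** For each $j$ and $s\ne s'$, the function $\log(f_{js}/f_{js'})(p,\cdot)$ is not affine.

Condition (R2) says that the states are distinguishable, and it is vacuous for $S=1$. To interpret (R1), let $\mathcal V$ be the span of the affine functions and the entries of $v$. Then (R1) is equivalent to the following two statements together.

- **(a)** For no nonzero linear functional $\lambda$ on $\mathbb M$ is $\lambda(v(q))$ affine in $q$.
- **(b)** If a vector field $\xi$ has components in $\mathcal V$ and $\operatorname{div}(f\xi)/f\in\mathcal V$, then $\xi=0$.

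Part (a) asks for heterogeneous price responses. Part (b) excludes, among others, normal densities. Section 4 shows that (R1) is generic in a precise sense.

**Theorem 2.3.** *Let the market be $8S(d+1)$-thick. Let a model with $S$ states satisfy (R1) and (R2) at every price in a connected open set $U\subset\mathcal P$. Consider any model with at most $S$ states for which $\tilde g(p,\cdot)$ is a positive multiple of $g(p,\cdot)$ for each $p\in U$. Then this model has exactly $S$ states and, after they are relabeled,*
$$\tilde\pi_s=\pi_s,\qquad\tilde f_{js}=f_{js},\qquad\tilde v_{js}=v_{js}\quad\text{on }U\times E_j,$$
*for all $j$ and $s$.*

The theorem uses only the conditional law of the allocation given the price, on a set of prices that may be arbitrarily small. It therefore survives unknown sample selection based on the price.

The density $\sum_s\pi_sf_{js}(p,\cdot)$ is what one would learn by offering agent $j$ a randomized price. For $d\ge2$, such an experiment does not in general reveal the conditional mean Jacobian. For example, let $\varepsilon$ be standard normal and $O(p)$ a rotation. The law of $p+O(p)\varepsilon$ does not depend on $O(\cdot)$, but its conditional mean Jacobian does. Theorem 2.3 recovers this object from the endogeneity of the price.

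For one good, the rank condition can be dispensed with.

**Theorem 2.4.** *Let $d=1$ and let the market be $6$-thick. Suppose that two models with $S=1$ generate the same law of $(Z,Y)$, and that $v_j>0$ for all $j$. If $\tilde f_i(p,\cdot)\ne f_i(p,\cdot)$ for some $i$ and $p$, then at least $n-2$ agents have $E_j=\mathbb R$ and $v_j(p,\cdot)$ constant.*

*In particular, all $f_j$ and $v_j$ are identified if $E_j\ne\mathbb R$ for at least three agents.*

## 3 Sieve estimation

This section takes $d=S=1$, $E_j=(0,1)$ and $4\le r\le n-4$. In reliability terms, components wear continuously, the system fails when total wear reaches $r$, and the autopsy measures the wear of each component.

In this case the law of the data depends only on $F=(F_1,\dots,F_n)$. Conversely, consider any $C^2$ family of CDFs such that:

- $\partial_qF_j>0>\partial_pF_j$;
- $\int|\partial_pF_j|\,dq$ is locally bounded;
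- the probability that independent draws from the $F_j(p,\cdot)$ sum to at least $r$ tends to $0$ and $1$ at the two ends of $\mathcal P$.

Such a family comes from the *quantile model* $W_j(p)=F_j(p,\cdot)^{-1}(U_j)$, with independent uniform $U_j$. This construction works for any intervals $E_j$.

### 3.1 Operator B

Fix a window $T=[p_1,p_2]\subset\mathcal P$ with $p_1<p_2$, an integer $\beta\ge1$ and a constant $L>1$. Let $\Lambda_L$ consist of the $F$ that arise from models with all $v_j>0$ and satisfy the following on $T\times(0,1)$.

**Conditions (I).**

(i) The partial derivatives of each $F_j$ up to order $\beta+1$ are continuous and bounded by $L$.

(ii) $f_j(p,q)\ge1/L$ and $v_j(p,1/2)\ge1/L$ for each $j$.

For instance, $F_j(p,q)=q/(q+(1-q)e^p)$ on $\mathcal P=\mathbb R$ qualifies for large $L$.

Let $B(F)$ be the law of $(Z,Y)$. Define
$$\ell(F,\tilde F)=\sum_j\int_T\int_0^1|f_j-\tilde f_j|\,dq\,dp,$$
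$$\rho(F,\tilde F)=\big|B(F)\{Z<p_1\}-B(\tilde F)\{Z<p_1\}\big|+\int_T\int_\Omega|g-\tilde g|\,dq\,dp.$$

**Proposition 3.1.** *There is a constant $C=C(n,r,L,T)$ such that $\ell(F,\tilde F)\le C\rho(F,\tilde F)$ for all $F,\tilde F\in\Lambda_L$.*

Inverting $B$ therefore loses no derivatives.

### 3.2 Estimator

Let $\widehat P_N$ be the empirical law of $N$ independent copies of $(Z,Y)$, and put $\epsilon_N=N^{-\beta/(2\beta+2)}$. The sieve $\Sigma_N\subset\Lambda_L$ is a smallest $\epsilon_N$-net for $\rho$. Let $\mathcal A_N$ consist of the event $\{Z<p_1\}$ and the sets $\{(p,q)\in T\times\Omega:g>\tilde g\}$ for $F,\tilde F\in\Sigma_N$. Define
$$\widehat Q_N(F)=\max_{A\in\mathcal A_N}\big|B(F)(A)-\widehat P_N(A)\big|,\qquad\widehat F_N\in\operatorname*{argmin}_{F\in\Sigma_N}\widehat Q_N(F).$$

**Theorem 3.2.** *Suppose that $\Lambda_{L_0}$ is nonempty for some $L_0<L$. There are constants $0<c<C$, not depending on $N$, such that for all large $N$,*
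$$c\,\epsilon_N\le\inf_{\check F}\sup_{F\in\Lambda_L}E_F\,\ell(\check F,F)\le\sup_{F\in\Lambda_L}E_F\,\ell(\widehat F_N,F)\le C\epsilon_N,$$
*where the infimum is over all estimators.*

This is the usual rate for a $\beta$-smooth density of two variables. Neither the endogeneity of the price nor the number of agents affects the exponent. No claim is made about computational cost or about rates for several goods.

## 4 Examples

In this section $\mathcal P=E_j=\mathbb R^d$ and $r=0$.

**Scenario 1: random coefficients and a common shock.** In state $s$, let
$$W_j(p)=M_jp+\mu_{js}+\varepsilon_j,$$
where all $M_j$ and $\varepsilon_j$ are independent and the following hold:

- The matrix $M_j$ takes finitely many values $M^\tau$. They affinely span $\mathbb M$ and have positive definite symmetric parts.
- For each $j$, the vectors $\mu_{js}$ are distinct.
- The shock $\varepsilon_j$ is a mixture, with positive weights, of $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$. Here $\Gamma_1=I$, and $\Gamma_2$ is diagonal with distinct entries different from $1$.

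Conditions (C1)–(C3) hold. Conditions (R1) and (R2) hold whenever, for each agent, the vectors $M^\tau p$ are distinct. Such prices form a dense open set.

To see this, write $f=\sum_{\tau,a}\phi_{\tau a}$, where $\phi_{\tau a}$ is a positive multiple of the $N(M^\tau p+\mu_{js},\Gamma_a)$ density. Distinct normal densities are linearly independent over the polynomials. An element $h=h_0+\lambda(v)$ of $\mathcal V$, with $h_0$ affine, satisfies
$$fh=\sum_{\tau,a}\phi_{\tau a}\,\big(h_0+\lambda(M^\tau)\big).$$
Thus $h=0$ makes $\lambda(M^\tau)$ independent of $\tau$, so $\lambda=0$. This is (a).

For (b), put $x=q-M^\tau p-\mu_{js}$ in term $\tau$. A field with components in $\mathcal V$ satisfies $f\xi=\sum\phi_{\tau a}(Ax+\eta_\tau)$ for some matrix $A$ and vectors $\eta_\tau$. Hence
$$\operatorname{div}(f\xi)=\sum_{\tau,a}\phi_{\tau a}\big[\operatorname{tr}A-x^{\top}\Gamma_a^{-1}(Ax+\eta_\tau)\big].$$
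If this lies in $f\mathcal V$, each bracket is affine and does not depend on $a$. Then $A$ and $\Gamma_2^{-1}A$ are both antisymmetric, which forces $A=0$. Also $\eta_\tau=\Gamma_2^{-1}\eta_\tau$, so $\eta_\tau=0$.

For (R2), a tilt by $\theta$ moves the two groups of means by $\theta$ and $\Gamma_2\theta$. It can agree with a translation of $f$ only if $\theta=0$.

This example also shows that (R1) is generic. Take any law for an agent that satisfies (C3), and mix it with the law above, giving the latter weight $t$. The functions in (R1) are affine in $t$. At any of the prices above, their independence for $t=1$ is witnessed by a nonzero determinant of values at finitely many points. That determinant is a polynomial in $t$. So for all but finitely many $t$, (R1) holds at that price and near it.

**Scenario 2: the tilt.** Let $d\ge2$ and $W_j(p)=Op+\varepsilon_j$, with $O$ a rotation and $\varepsilon_j$ independent standard normal vectors. Then $Z=-O^{-1}\bar\varepsilon$ and $Y_j=\varepsilon_j-\bar\varepsilon$. Their joint law does not depend on $O$. The structural densities do, through a common tilt. So the tilt in Theorem 2.2 cannot be omitted.

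**Scenario 3: exceptional agents.** Let $d=1$, $\psi(x)=(2\pi)^{-1}\operatorname{sech}(x/2)$ and $\phi=\psi+\psi''$. Since $|\psi'|\le\psi/2$ and $|\psi''|\le\psi/4$, the function $\phi$ is a density with $\phi\ge3\psi/4$. Let $\Phi$ be its CDF, and put
$$h(p,q)=\psi'(q-p)\cos np-\psi(q-p)\sin np,\qquad F_j=\Phi(q-p)+\eta_jh.$$
Take $\eta_1\ne\eta_2$ small and nonzero, and $\eta_j=0$ for $j\ge3$. The function $h$ and its first derivatives are bounded by a multiple of $\psi(q-p)$, so these CDFs define a quantile model. Differentiation gives
$$-\partial_ph+(n-1)\partial_qh=n\phi(q-p)\cos np.$$

The density $g$ is affine in each of $\eta_1$ and $\eta_2$. By the last identity, both linear coefficients equal $n\cos(np)\prod_j\phi(q_j-p)$. Interchanging $\eta_1$ and $\eta_2$ therefore leaves $g$ unchanged, although it changes the mean supply curves $p+\eta_j\sin np$. Moreover,
$$v_j+n-1=\frac{n\phi\,(1+\eta_j\cos np)}{\phi+\eta_j\partial_qh}$$
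is not constant in $q$ for $j=1,2$. So the number $n-2$ in Theorem 2.4 is sharp. Running $d$ independent copies of this market, with a different exceptional pair for each good, shows that $n-2d$ in Theorem 2.2 is sharp.

## 5 Appendix

An *exchange* between agents $i$ and $j$ is a pair of points $b,b'\in E_i\times E_j$ with $b_i+b_j=b_i'+b_j'$. Exchanges are *disjoint* if they involve different agents. The *difference* of a function across an exchange is its value at $b$ minus its value at $b'$, with the other arguments fixed. Three elementary facts are used repeatedly.

**(F1)** If $a_i,a_j$ are $C^1$ and $a_i(q_i)+a_j(q_j)$ has zero difference across every exchange, then $a_i$ and $a_j$ are affine with the same slope. Indeed, differentiating along $(q_i+x,q_j-x)$ gives $\nabla a_i(q_i)=\nabla a_j(q_j)$ for all $q_i,q_j$.

**(F2)** Let $H$ have order at most $m$, and let $H^0$ collect its summands that involve neither $i$ nor $j$. Then $\alpha H(b,\cdot)-\alpha'H(b',\cdot)$ equals $(\alpha-\alpha')H^0$ plus a function of order at most $m-1$.

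**(F3)** Let $D(M_1,\dots,M_d)$ be the coefficient of $x_1\cdots x_d$ in $\det\sum_ax_aM_a$. It is multilinear, and
$$D(M,\dots,M,X)=(d-1)!\operatorname{tr}(\operatorname{adj}(M)X).$$
Suppose that $H-\gamma\det\sum_iv_i(q_i)$ has order at most $d-1$. Then the iterated difference of $H$ across $d$ disjoint exchanges is $\gamma D(M_1,\dots,M_d)$, where $M_a$ is the difference of $\sum_iv_i$ across exchange $a$. In particular, it does not depend on the other agents' quantities.

**Proof of Proposition 2.1.** By conditioning on the state, assume $S=1$. Expanding by columns gives
$$\det DW=\sum_{j_1,\dots,j_d}\det(\partial_1W_{j_1},\dots,\partial_dW_{j_d}).$$
Condition on $W_j(p)=q_j$ for all $j$, and call the conditional mean $H(p,q)$. The Jacobians remain independent, and the law of the $j$th depends only on $q_j$. A summand with distinct indices has mean $\det(v^1_{j_1},\dots,v^d_{j_d})$. Every other summand involves at most $d-1$ agents. The same expansion applies to $\det\sum_jv_j$, so $H$ has the stated form. It is continuous by Laplace expansion and (C3).

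Let $\varphi\ge0$ be continuous with compact support in $\mathcal P\times\prod_jE_j$. Let $\delta_\epsilon$ be a continuous probability density supported in the ball of radius $\epsilon$ about $0$. Put
$$X_\epsilon=\int_{\mathcal P}\varphi\big(p,W_1(p),\dots,W_n(p)\big)\,\delta_\epsilon(W(p)-r)\det DW(p)\,dp.$$
By (C2), $W$ is a diffeomorphism onto an open set containing $r$. A change of variables shows that $X_\epsilon\le\sup\varphi$ and $X_\epsilon\to\varphi(Z,Y)$. By Tonelli's theorem,
$$EX_\epsilon=\iint\varphi\,\delta_\epsilon\Big(\sum_jq_j-r\Big)H\prod_jf_j\,dq\,dp.$$
Letting $\epsilon\to0$ proves (2.1).

Finally, let $\chi$ be smooth and bounded on $E_j$, with compactly supported gradient. The chain rule, Fubini's theorem and (C3) give
$$\partial_{p_l}\int\chi f_j\,dq=\int\nabla\chi\cdot v^l_j\,f_j\,dq.$$
Compactly supported $\chi$ yield (2.2). For $d=1$, the integral $\int\chi f_j$ is a constant minus $\int\chi'F_j$, and $\chi'$ is an arbitrary test function. Hence $\partial_pF_j=-f_jv_j$. ∎

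**Proof of Theorem 2.2.** Suppress $p$ and put $a_j=\log(\tilde f_j/f_j)$, so that $H=e^{\sum a_j}\tilde H$ on $\Omega$. Join $i$ and $j$ by an edge if $a_i+a_j$ has a nonzero difference across some exchange.

Suppose there are $2d+1$ disjoint edges. Choose such an exchange on each of them. By thickness, the other quantities can be fixed so that all $2^{2d+1}$ resulting allocations lie in $\Omega$. On this cube,
$$H=c\,z_1\cdots z_{2d+1}\tilde H,$$
where $z_e$ depends only on coordinate $e$ and takes two distinct positive values. Both $\{1,z_e\}$ and $\{1,1/z_e\}$ are bases for the functions of that coordinate.

Expand both sides in the basis of squarefree monomials in the $z_e$. The left side contains only degrees at most $d$. The function $\tilde H$ is a combination of squarefree monomials of degree at most $d$ in the $1/z_e$, so the right side contains only degrees at least $d+1$. Thus $H=0$ on the cube, contradicting $g>0$.

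A maximum matching therefore has at most $2d$ edges and leaves at least two agents unmatched. By (F1), the $a_j$ of all unmatched agents are affine with one slope $\theta$. Let $G$ be the set of all agents whose $a_j$ is affine with slope $\theta$. Every agent outside $G$ is joined to every agent in $G$. If a matched edge had both ends outside $G$, joining these ends to two unmatched agents would enlarge the matching. Hence at most $2d$ agents lie outside $G$. ∎

**Proof of Theorem 2.3.** In Steps 1–3, fix $p\in U$ and suppress it.

For any two agents $i,i'$ and any state $s$, the differences of $v_{is}+v_{i's}$ across exchanges span $\mathbb M$. Otherwise a nonzero functional would annihilate them, and (F1) would contradict (a). By multilinearity and (F3), this has two consequences.

- **(P1)** On any $d$ disjoint pairs there are exchanges with $D(M_1,\dots,M_d)\ne0$.
- **(P2)** As the exchanges on $d-1$ disjoint pairs vary, the functionals $D(M_1,\dots,M_{d-1},\cdot)$ span the dual of $\mathbb M$.

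For (P2), note that the adjugates of invertible elements of $\mathbb M$ span $\mathbb M$.

*Step 1: elimination.* For some $c_0>0$, the identity $g-c_0\tilde g=0$ holds on $\Omega$. By (2.1), it has at most $2S$ terms. Each term is a product of densities times a second factor of the form
$$\gamma\det\sum_iv_i+\text{a function of order at most }d-1,\tag{5.1}$$
with that term's own matrices $v_i$. Give each term a counter equal to $d$. The counter will bound the order of its second factor.

Fix a true state $s$ and an agent $j$. For a term and a pair of agents, let $w(b)$ denote the product of that term's two densities at $b$. An exchange *separates* two terms if they give different values of $w(b)/w(b')$.

Repeat the following operation as long as possible. Find a remaining term other than $s$, and an exchange that separates it from term $s$ and involves two unused agents other than $j$. With $w$ taken from the term just found, apply
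$$\varphi\mapsto\frac{\varphi(b,\cdot)}{w(b)}-\frac{\varphi(b',\cdot)}{w(b')}$$
to the identity. Mark the two agents as used, lower that term's counter by one, and discard the term if its counter reaches $-1$.

The result is an identity in the quantities of the unused agents, valid whenever they add up to the remaining total. By (F2), the counters continue to bound the orders, so discarded terms are zero. Also by (F2), every second factor retains the form (5.1), with the sum now over unused agents. If a term's own pair product is $w^\circ$, its coefficient $\gamma$ is multiplied by
$$w^\circ(b)/w(b)-w^\circ(b')/w(b').\tag{5.2}$$
For term $s$ this number is nonzero, because the exchange is separating.

The procedure stops after using at most $(4S-2)(d+1)$ agents. Let $G$ be the set of unused agents other than $j$. Then $|G|>n/2$, and thickness allows us to prescribe the quantities of any $2d+1$ unused agents. No exchange within $G$ separates a surviving term from term $s$. By (F1), the log ratios of its densities to the $f_{is}$, $i\in G$, are affine with a common slope. By (R2), no other true term survives.

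*Step 2: matching the states.* By (P1) and (F3), term $s$ is not identically zero on the remaining allocations. So some term of the competing model survives.

Say that a competing state $s'$ *matches* $s$ if $\log(\tilde f_{is'}/f_{is})$ is affine for more than $n/2$ agents. We have shown that every true state has a match. By (R2), no competing state matches two true states. There are at most $S$ competing states, so matching is a bijection, and it does not depend on $j$. Relabel the competing states accordingly. Exactly one competing term survives, namely the one labeled $s$.

Let $\theta$ be its common slope on $G$, and let $H^*,\tilde H^*$ be the two surviving second factors. Since $q_j+\sum_{i\in G}q_i$ is fixed, the identity becomes
$$H^*=c\,u(q_j)\tilde H^*,\qquad u(q_j)=e^{-\theta\cdot q_j}\tilde f_{js}(q_j)/f_{js}(q_j),$$
with $c>0$. Take differences across $d$ exchanges within $G$, chosen by (P1). For every $q_j\in E_j$,
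$$0\ne\gamma D(M_1,\dots,M_d)=c\,u(q_j)\,\tilde\gamma D(\tilde M_1,\dots,\tilde M_d).\tag{5.3}$$
Hence $u$ is constant. As $j$ and $s$ were arbitrary, every $\log(\tilde f_{js}/f_{js})$ is affine.

*Step 3: the Jacobians span the same functions.* We now have $H^*=c'\tilde H^*$ for a constant $c'$. Fix $d-1$ disjoint exchanges within $G$ and a further agent $i\in G$. Take differences across these exchanges and across an arbitrary exchange between $j$ and $i$. By (F3) and (F1),
$$\gamma D\big(M_1,\dots,M_{d-1},v_{js}(q)\big)-c'\tilde\gamma D\big(\tilde M_1,\dots,\tilde M_{d-1},\tilde v_{js}(q)\big)$$
is affine in $q$. Let $\mathcal V$ and $\tilde{\mathcal V}$ be the spans of the affine functions and the entries of $v_{js}$ and $\tilde v_{js}$, respectively. By (P2), $\mathcal V\subset\tilde{\mathcal V}$. By (a),
$$\dim\mathcal V=1+d+\dim\mathbb M\ge\dim\tilde{\mathcal V}.$$
Thus $\tilde{\mathcal V}=\mathcal V$.

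*Step 4: removal of the tilt.* Now let $p$ vary. For a fixed competing state $s'$, consider the $S$ sets of prices in $U$ at which $\log(\tilde f_{1s'}/f_{1s})$ is affine, one for each $s$. They are relatively closed, they are disjoint by (R2), and they cover $U$ by Step 2. Since $U$ is connected, one relabeling works throughout $U$.

Drop the subscripts $j,s$. The function $a=\log(\tilde f/f)$ is $C^1$ and is affine in $q$, with slope $\theta(p)$. So $\partial_{p_l}a$ is affine in $q$ too. Divide equation (2.2) for the competing model by $\tilde f$, divide it for the true model by $f$, and subtract:
$$\frac{\operatorname{div}_q\big(f(\tilde v^l-v^l)\big)}{f}=-\partial_{p_l}a-\theta\cdot\tilde v^l.$$
By Step 3, the right side and the components of $\tilde v^l-v^l$ lie in $\mathcal V$. Property (b) gives $\tilde v^l=v^l$. The same equation then shows that $\theta\cdot v^l$ is affine for every $l$. By (a), $\theta^\top M=0$ for all $M\in\mathbb M$, so $\theta=0$. Both densities integrate to one, and hence $\tilde f=f$.

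Finally, return to (5.3). The two terms labeled $s$ have the same densities, so $cu=1$ and they received the same nonzero multipliers (5.2). They also have the same matrices. Therefore $\pi_s=c_0\tilde\pi_s$, and summing over $s$ gives $c_0=1$. ∎

**Proof of Theorem 2.4.** Let $O$ be the open set of prices at which some $\tilde f_i(p,\cdot)$ differs from $f_i(p,\cdot)$. Fix $p\in O$.

It is impossible that $\tilde f_j=c_je^{\theta q}f_j$ for all $j$. In that case, since $\{Z\le p\}=\{W(p)\ge r\}$, the odds of this event in the competing model would be
$$\frac{E[e^{\theta(W(p)-r)};\,W(p)\ge r]}{E[e^{\theta(W(p)-r)};\,W(p)<r]}.$$
Both $W(p)>r$ and $W(p)<r$ have positive probability, so these odds equal the true odds only if $\theta=0$. This would contradict $p\in O$.

Theorem 2.2 gives a set $G$ of $n-2$ agents with a common tilt $\theta$. Call the other two agents $1$ and $2$. On $\Omega$,
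$$\sum_jv_j=c\,u_1(q_1)u_2(q_2)\sum_j\tilde v_j,\qquad u_i=e^{-\theta q}\tilde f_i/f_i.$$
Suppose that $\sum_jv_j$ had a nonzero difference across some exchange within $G$. Taking that difference, with $q_1,q_2$ arbitrary, would show that $u_1u_2$ is constant. This is the case just excluded. By (F1), therefore,
$$v_j(p,q)=\alpha(p)q+\alpha_j(p),\qquad j\in G.\tag{5.4}$$

For each of the finitely many possible $G$, the prices satisfying (5.4) form a closed subset of $O$. These subsets cover $O$, so the union of their interiors is dense in $O$.

Consider an interval on which (5.4) holds with a fixed $G$. Because $\partial_pF_j=-f_jv_j$, each quantile of $W_j(p)$ solves $\dot q=\alpha(p)q+\alpha_j(p)$. The flow of this equation consists of increasing affine maps that carry $E_j$ onto itself. It therefore fixes every finite endpoint of $E_j$, and the right side of (5.4) vanishes there.

If $\alpha(p)>0$, positivity of $v_j$ now forces each $E_j$, $j\in G$, to be a half-line bounded below. This contradicts thickness: fix the two quantities outside $G$ and make one quantity in $G$ large. The case $\alpha(p)<0$ is symmetric. Thus $\alpha(p)=0$ and $\alpha_j(p)>0$, so $E_j$ has no finite endpoint.

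This proves the first assertion on a dense subset of $O$. It extends to all of $O$ by continuity, because there are finitely many $G$. If three agents have $E_j\ne\mathbb R$, then $O$ is empty, and $v_j=-\partial_pF_j/f_j$ is identified as well. ∎

**Proof of Proposition 3.1.** Fix $p\in T$. Put $\epsilon=\int_\Omega|g-\tilde g|\,dq$ and $a_j=\log(\tilde f_j/f_j)$. Constants depend only on $n,r,L,T$.

The functions $a_j$, $g$ and $\tilde g$ are uniformly bounded, and $v_j$ is uniformly Lipschitz. The limits of $F_j$ at $q=0$ and $q=1$ do not depend on $p$. Hence the Lipschitz function $\partial_pF_j$, and with it $v_j$, tends to zero at both endpoints.

*Step 1: a determinant identity.* For disjoint exchanges $(b,b')$ and $(c,c')$ and remaining quantities $z$, put
$$\Delta_g(z)=g(b,c,z)g(b',c',z)-g(b,c',z)g(b',c,z).$$
Let $w(\cdot)$ denote the product of the densities over the indicated coordinates, and let $M_b,M_c$ be the differences of $\sum_jv_j$ across the exchanges. Direct multiplication gives
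$$\Delta_g(z)=-w(z)^2\,w(b)w(b')w(c)w(c')\,M_bM_c.\tag{5.5}$$

Fix agents $i\ne j$ and two disjoint pairs of other agents. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,\delta)$. On the first pair take
$$b=(\xi_1,1-\xi_2),\qquad b'=(\tfrac12+\xi_1,\tfrac12-\xi_2).$$
Define $c,c'$ on the second pair in the same way from $\xi_3,\xi_4$. For a small constant $\delta$, Conditions (I) give $|M_b|,|M_c|\ge1/L$.

Independently, draw $(x,y)$ uniformly from $(0,1)\times(\frac14,\frac34)$. Let $(x',y')$ be a conditionally independent copy of $(x,y)$ given $x+y$. Assign $(x,y)$ to agents $(i,j)$ in $z$, and $(x',y')$ in $z'$.

The other $n-6$ agents must share an amount $\sigma\in(\frac14-2\delta,\ n-6-\frac14+2\delta)$. In both $z$ and $z'$, give all but one of them $\sigma/(n-6)$ plus a fresh $\xi$, and give the last one the remainder. For small $\delta$, each of the eight allocations entering $\Delta_g(z)$ and $\Delta_g(z')$ lies in $\Omega$ and has density at most $2\delta^{-(n-3)}$. So the sum $e$ of $|g-\tilde g|$ over these allocations satisfies $Ee\le C\epsilon$.

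By (5.5), $|\Delta_g|$ is bounded below at $z$ and $z'$. Both ratios $\Delta_{\tilde g}/\Delta_g$ are therefore within $Ce$ of $1$. By (5.5) again, they equal $\kappa\exp(2a_i(x)+2a_j(y))$ and $\kappa\exp(2a_i(x')+2a_j(y'))$, with the same $\kappa$. Hence
$$|a_i(x)+a_j(y)-a_i(x')-a_j(y')|\le Ce.$$
For small $e$ this follows by taking logarithms, and otherwise from the boundedness of the $a_j$. Averaging over $(x',y')$ gives a bounded function $k$ such that
$$\zeta(x,y)=a_i(x)+a_j(y)-k(x+y)$$
has $L^1$ norm at most $C\epsilon$ on the rectangle.

*Step 2: the log ratios are nearly affine.* Fix a smooth density $\chi$ compactly supported in $(\frac14,\frac34)$. Put $\bar k(x)=\int k(x+y)\chi(y)\,dy$ and $\theta_j=-\int a_j\chi'$. Then $a_i-\bar k$ is within $C\epsilon$ of a constant in $L^1$, and
$$\bar k'(x)=\theta_j+\int\zeta(x,y)\chi'(y)\,dy.$$
Thus $a_i$ is within $C\epsilon$ in $L^1$ of an affine function with slope $\theta_j$. Integrating against $-\chi'$ gives $|\theta_i-\theta_j|\le C\epsilon$.

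Put $\theta=\theta_1$, which is bounded by a constant. Let $f_i^\theta$ be the density proportional to $e^{\theta q}f_i$. Exponentiating and normalizing, we obtain $\|\tilde f_i-f_i^\theta\|_1\le C\epsilon$ for every $i$.

*Step 3: the tilt is small.* Let $X$ be the sum of independent draws from the $f_i^t$, and put $m(t)=P_t(X\ge r)$. Then
$$m'(t)=\operatorname{Cov}_t(X,1\{X\ge r\})=(1-m(t))E_t(X-r)^++m(t)E_t(r-X)^+.$$
For bounded $t$ this is at least a positive constant, because the tilted densities are bounded below.

Now $m(0)=B(F)\{Z\le p\}$, while $m(\theta)$ is within $C\epsilon$ of $B(\tilde F)\{Z\le p\}$. These two probabilities differ by at most $\rho=\rho(F,\tilde F)$. So $|\theta|\le C(\epsilon+\rho)$, and $\|\tilde f_i-f_i\|_1\le C(\epsilon+\rho)$. Integrating over $p\in T$ completes the proof. ∎

**Proof of Theorem 3.2.** *Upper bound.* The functions $f_j$ and $\partial_pF_j$ lie in a bounded subset of $C^\beta$ on a rectangle. Such a set has sup-norm metric entropy $O(\epsilon^{-2/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The density $g$ is a polynomial in these functions, and $B(F)\{Z<p_1\}$ is a number in $[0,1]$. Hence $\log|\Sigma_N|\le C\epsilon_N^{-2/\beta}$.

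Let $F$ be the true value. Since $|\mathcal A_N|\le|\Sigma_N|^2+1$, Hoeffding's inequality and a union bound give
$$E\widehat Q_N(F)\le C\epsilon_N^{-1/\beta}N^{-1/2}=C\epsilon_N.$$
Choose $F^\circ\in\Sigma_N$ with $\rho(F,F^\circ)\le\epsilon_N$. Then $\widehat Q_N(\widehat F_N)\le\widehat Q_N(F^\circ)\le\widehat Q_N(F)+\epsilon_N$. By the construction of $\mathcal A_N$,
$$\rho(\widehat F_N,F^\circ)\le3\max_{A\in\mathcal A_N}\big|B(\widehat F_N)(A)-B(F^\circ)(A)\big|\le6\big(\widehat Q_N(F)+\epsilon_N\big).$$
The triangle inequality and Proposition 3.1 give the upper bound.

*Lower bound.* Take $F^0\in\Lambda_{L_0}$ and a closed rectangle in the interior of $T\times(0,1)$. Put $h=N^{-1/(2\beta+2)}$. Place $J\asymp h^{-2}$ disjoint squares of side $h$ in the rectangle, with lower left corners $z_1,\dots,z_J$. Let $\psi\ne0$ be smooth with compact support in $(0,1)^2$. For $\omega\in\{0,1\}^J$, replace $F_1^0$ by
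$$F_1^\omega(z)=F_1^0(z)+\eta h^{\beta+1}\sum_a\omega_a\,\psi\big((z-z_a)/h\big),\qquad z=(p,q).$$
On the rectangle, $-\partial_pF_1^0$ is bounded away from zero. For a small constant $\eta$, all these families therefore define quantile models in $\Lambda_L$.

Changing one coordinate of $\omega$ changes $f_1$, on one square, by a constant multiple of $\eta h^{\beta+2}$ in $L^1$. It changes $g$ by at most $C\eta h^\beta$ on a set of measure at most $Ch^2$. On that set, $g\ge-\partial_pF_1^\omega\prod_{j\ne1}f_j$ is bounded below. So the Kullback–Leibler divergence between the two $N$-sample laws is at most $CN\eta^2h^{2\beta+2}=C\eta^2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ has worst-case expected Hamming loss at least $cJ$. Given any estimator of $f_1$, decode $\omega_a$ as the nearer of the two candidates on square $a$. This shows that its worst-case risk is at least $cJh^{\beta+2}$, which is of order $h^\beta=\epsilon_N$. ∎
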